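# What Is a Training Search Space Worth? Learning Hierarchical GP Priors When No Length-Scale Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for Bayesian optimization on heterogeneous search spaces pre-trains a prior over the length-scales of a Gaussian process (GP). Each dimension of a training space supplies one draw from this prior, but the draws become harder to read as the dimension grows. We determine how these effects balance. Suppose length-scales grow as $\sqrt d$, and a $d$-dimensional space has $M$ functions with $L\ge\sqrt d$ random evaluations each. Its information about the $k$-th moment ($k\ge2$) of the inverse squared length-scale is then of order $d\min\{1,ML^2/d^2\}^k$. We find the minimax risk, with its exact constant, in a regime where no individual length-scale can be estimated. For a Gamma prior with shape $a>2$, the critical number of evaluations of a single function has exponent $1-2/\min\{a,8\}$ in $d$. The most informative training spaces have dimension about $L\sqrt M$, whatever the dimension of the test space.

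## 1 Introduction

Bayesian optimization (BO) tunes expensive systems with a surrogate model, usually a GP with one length-scale per input. Evaluations are scarce, so the prior over the length-scales matters. MPHD (Fan, Han & Wang, 2023) learns this prior from training functions on different domains. It estimates the length-scales in each domain and then fits a Gamma prior to the estimates. Its consistency argument has the same two steps: each length-scale estimate converges, and therefore the fitted prior does.

Once training domains may have any dimension, a new question appears. *How much does a training search space teach about the prior, and which dimension teaches the most?* A large space contains many length-scales, but its data may say almost nothing about any of them.

In this paper, we answer the question for randomly sampled inputs. The answer depends on the signal-to-noise ratio for one length-scale,
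$$\varepsilon=\min\{1,\;ML^2/d^2\}.$$
When $\varepsilon\to0$, the posterior of each length-scale converges to its prior. The prior itself can still be learned.

We make three **contributions**: (1) We find the minimax risk for the higher moments of the prior from spaces of different sizes, including its exact constant (Theorem 3). For the second moment and $N$ spaces of equal size, the optimal mean squared error is asymptotic to
$$\frac{8\,d^3}{\rho^4\,N\,M(M+2)\,L^4},$$
with $\rho$ explicit. (2) For Gamma priors, we show that learnability is governed by $Nd\,\varepsilon^{\min\{a,8\}/4}$, with a transition at shape $8$ (Theorem 4). (3) We prove an information bound for the full nonlinear GP likelihood (Lemma 2), which shows that simple moment estimators cannot be improved to leading order.

**Related work.** Priors for BO have been pre-trained on one domain (Wang et al., 2021; Hellan et al., 2023) and across domains (Fan, Han & Wang, 2022; 2023). The consistency results for the latter take the number of functions per domain to infinity and give no dependence on dimension. The $\sqrt d$ scaling that we adopt is due to Hvarfner et al. (2024). Tang et al. (2026) show that a small design leaves some combinations of length-scales invisible or weakly informed. Their object is the length-scale vector, whereas ours is its law.

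The closest theory concerns linear regression. Dicker (2014) and Kong & Valiant (2018) estimate the squared norm of the coefficients from about $\sqrt d$ samples, and our statistic is a higher-order, multi-function version of theirs. Mukherjee et al. (2023) and Lee & Deb (2026) estimate a coefficient prior when individual coefficients are not estimable. Fan, Shen, Wang & Wu (2026) do so by a method of moments with sub-linear sample complexity, and prove a matching lower bound for nonparametric estimation. Learning a prior from fewer samples than dimensions is thus known in linear models, and our Remark (1) is the GP counterpart.

A lower bound for a GP must also exclude every use of the nonlinear part of the function. We are not aware of earlier minimax rates for high-dimensional length-scale priors, nor of the exact constant or the transition at shape $8$. Our proofs use higher-order scores (Bhattacharyya, 1946), U-statistics (Hoeffding, 1948), moment matching, and the idea of linearizing high-dimensional kernel matrices (El Karoui, 2010).

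## 2 Pre-training without estimating length-scales

### 2.1 Problem formulation

A *super-dataset* consists of $N$ independent *datasets*. Dataset $i$ has domain $[0,1]^{d_i}$ and contains $M_i$ functions with $L_i$ observations each. We drop $i$ when discussing one dataset $D$. We make the following **assumptions**:

(1) The length-scales are $\ell_h=\sqrt d\,\lambda_h$. The *relevances* $w_h=\lambda_h^{-2}$ are i.i.d. from an unknown law $G$ with finite mean, shared by all domains.

(2) Given $w$, the functions $f_1,\dots,f_M$ are independent centered GPs with covariance $\kappa(R(x,x'))$, where
$$R(x,x')=\frac1d\sum_{h=1}^d w_h(x_h-x_h')^2 .$$
The profile is known and has the form $\kappa(t)=\mathbb E e^{-\varsigma t}$ for a positive integrable random variable $\varsigma$. This covers the squared exponential kernel and Matérn kernels with $\nu>1$.

(3) All inputs are i.i.d. uniform. Outputs carry independent Gaussian noise of known variance $\sigma^2>0$.

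**Example.** If $\lambda_h$ is Gamma with shape $a$ and rate $b$, this is the MPHD model whose context map sends dimension $d$ to the length-scale prior $\mathrm{Gamma}(a,b/\sqrt d)$.

Write $m_k=\mathbb E w_h^k$ and
$$\bar r=\frac{m_1}{6},\qquad \alpha=-\frac{\kappa'(\bar r)}6,\qquad v=1+\sigma^2-\kappa(\bar r),\qquad \rho=\frac{\alpha}{v}.$$
Here $\bar r$ is the mean of $R$ at two random inputs. Let $\theta_k(M)=\mathbb E(\chi^2_M/M)^k=\prod_{r=0}^{k-1}(1+2r/M)$, which is bounded in $M$. The *worth* of dataset $i$, and of the super-dataset, is
$$J_k^{(i)}=\frac{\theta_k(M_i)}{2^k\,k!}\,d_i\,\varepsilon_i^k,\qquad J_k=\sum_{i=1}^N J_k^{(i)}. \tag{1}$$
In statements about one dataset, $J_k$ means its own worth.

Constants $C$ never depend on $N,M,L,d$. Assumption (2) gives $|\kappa^{(r)}(t)|\le C_rt^{-r}$. It also makes $\kappa$ and $\kappa'$ bounded, and smooth near $\bar r$. Hence, for $F\in\{\kappa,\kappa'\}$ and all $t\ge0$,
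$$|F(t)-F(\bar r)|\le C\min\{1,|t-\bar r|\},\qquad |F(t)-F(\bar r)-F'(\bar r)(t-\bar r)|\le C(t-\bar r)^2. \tag{2}$$

### 2.2 Our method

Standardize the inputs as $z=\sqrt{12}\,(x-\frac12)$.

**Moment estimator.** Let $\bar y_j$ be the mean of the first $\lceil\sqrt L\rceil$ outputs of function $j$. For each of the other $n=L-\lceil\sqrt L\rceil$ indices $l$, put $Y_{lh}=\big((y_{jl}-\bar y_j)z_{jlh}\big)_{j\le M}\in\mathbb R^M$. Define
$$U_k=\frac{(d/M)^k}{\theta_k(M)\,d}\sum_{h=1}^d\ \operatorname*{avg}_{l_1,\dots,l_{2k}\text{ distinct}}\ \prod_{r=1}^k\langle Y_{l_{2r-1}h},Y_{l_{2r}h}\rangle .$$
Also compute the average, over the $M$ functions, of the unbiased sample variance of the outputs. Pool both statistics across datasets with weights $J_k^{(i)}/J_k$, and call the results $\hat U$ and $\hat v$. Set
$$\hat m_1=6\kappa^{-1}(1+\sigma^2-\hat v),\qquad \hat\alpha=-\kappa'(\hat m_1/6)/6,\qquad \hat m_k=\hat U/\hat\alpha^k .$$

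For a Gamma prior with $a>4$,
$$\frac{m_2}{m_1^2}=\frac{(a-1)(a-2)}{(a-3)(a-4)}.$$
This is strictly decreasing in $a$, and inverting it gives $\hat a$.

**Tail estimator.** Let $\hat\beta_{jh}$ and $\hat\beta'_{jh}$ be the averages of $y_{jl}z_{jlh}$ over two disjoint blocks of $\lfloor L/2\rfloor$ indices. Put $\hat u_h=\frac dM\sum_j\hat\beta_{jh}\hat\beta'_{jh}$. For datasets of equal size and a fixed $\delta\in(0,1)$, let
$$\tau=\max\{\varepsilon^{-(1+\delta)/2},\log d\}.$$
Let $\hat p$ be the fraction of all $Nd$ values $\hat u_h$ that exceed $\tau$, and set $\hat a=-2\log\hat p/\log\tau$.

With either estimator, $\hat b=\sqrt{\hat m_1(\hat a-1)(\hat a-2)}$. Undefined estimates may be assigned any value.

## 3 Theoretical analyses

**Background.** A two-step consistency argument needs accurate estimates of individual length-scales. These do not exist when $\varepsilon\to0$.

**Proposition 1.** *The expected total variation distance between the posterior of $w_h$ and its prior $G$ is at most $Cm_1\sqrt M L/d$.*

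*Proof.* Generate a second dataset with $w_h$ replaced by an independent copy $w_h'$. This dataset is independent of $w_h$. Each covariance matrix changes by at most $C|w_h-w_h'|L/d$ in Frobenius norm. For $K,K'\succeq\sigma^2I$, the symmetrized KL divergence between the centered Gaussians is at most $\|K-K'\|_F^2/(2\sigma^4)$. Sum over the $M$ functions, apply Pinsker's inequality, and average. □

**Our results.** Consider a smooth family of priors with score $\psi$. The Fisher information of one dataset is
$$I(\psi)=\mathbb E\Big(\mathbb E\Big[\sum_h\psi(w_h)\,\Big|\,D\Big]\Big)^2\le d\,\mathbb E\psi^2 .$$
A perturbation of the prior that preserves its first $k-1$ moments is a $k$-th derivative. We move those derivatives onto the likelihood, which removes the need to analyze the posterior.

Fix $0<w_-<w_+<\infty$, and let $\mathcal G$ be the set of all laws on $[w_-,w_+]$. The *sharp regime* means $L^2/d\to\infty$ and $\varepsilon\to0$.

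**Lemma 2.** *Let $k\ge2$, $ML^2\le d^2$ and $d\ge d_0(k)$. Let $G$ have density $g$, with $\mathbb Ew_h^{-1/4}<\infty$. Suppose*
$$\psi g=c_0g+(cg)^{(k)},$$
*where $\mathbb Ec_0=0$, $c$ is bounded, and $cg\in C^k(\mathbb R)$ has compact support in $[0,\infty)$.*

*(a) $I(\psi)\le 2d\,\mathbb Ec_0^2+Cd\,\varepsilon^k\,\mathbb Ec^2+Cd^2\varepsilon^k(\mathbb E|c|)^2$.*

*(b) The last term may be dropped if $m_2<\infty$, $L\ge\sqrt d$, and $c$ vanishes beyond $2\sqrt d$.*

*(c) If $c_0=0$, then in the sharp regime, uniformly over $G\in\mathcal G$,*
$$I(\psi)\le\big(k!^2\rho^{2k}\,\mathbb Ec^2+o(1)\|c\|_\infty^2\big)J_k .$$
*The constants depend on $G$ only through upper bounds on the moments assumed finite.*

*Proof.* We prove (a) and (b) here, and (c) in §B.

*Step 1: integration by parts.* Let $p_w$ be the density of $D$ given $w$, and $H_h=\partial_{w_h}^kp_w/p_w$. For almost every design $X$, $p_w$ is smooth in $w_h\in[0,\infty)$, because the other coordinates keep the off-diagonal values of $R$ positive. Integrating by parts $k$ times gives
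$$\mathbb E[(\psi-c_0)(w_h)\mid D]=(-1)^k\,\mathbb E[c(w_h)H_h\mid D].$$
Square integrability of $H_h$ follows from Step 2. Put $B_{hh'}=\mathbb E[H_hH_{h'}\mid w,X]$. Jensen's inequality gives
$$I(\psi)\le2d\,\mathbb Ec_0^2+2S,\qquad S=\sum_{h,h'}\mathbb E[c(w_h)c(w_{h'})B_{hh'}], \tag{3}$$
and $I(\psi)\le S$ when $c_0=0$.

*Step 2: a formula for $B$.* Let $K_j=K_j(w)\succeq\sigma^2I$ be the covariance of the outputs of function $j$. Put
$$A_{jh}(s)=K_j^{-1/2}\big(K_j(w+se_h)-K_j\big)K_j^{-1/2}.$$
For small $s,t$, a Gaussian integral gives
$$\int\frac{p_{w+se_h}\,p_{w+te_{h'}}}{p_w}\,dy=\prod_j\det\big(I-A_{jh}(s)A_{jh'}(t)\big)^{-1/2}.$$
Therefore
$$B_{hh'}=\partial_s^k\partial_t^k\exp\Big(\sum_{m\ge1}\frac1{2m}\sum_j\operatorname{tr}\big[(A_{jh}(s)A_{jh'}(t))^m\big]\Big)\Big|_{s=t=0}. \tag{4}$$

Let $\tilde R$ be $R$ with two coordinates omitted, including $h$ and $h'$. For $r\le k$, the $r$-th Taylor coefficient of $A_{jh}$ or $A_{jh'}$ has Frobenius norm at most $CLd^{-r}\Lambda_j$, where
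$$\Lambda_j=1+L^{-2}\sum_{l\ne l'}\tilde R(x_{jl},x_{jl'})^{-2k}.$$
This variable is independent of $(w_h,w_{h'})$. The inequality of arithmetic and geometric means, followed by Jensen's inequality, gives
$$\mathbb E\tilde R^{-p}\le C\big(\mathbb E[w_1^{-1/4}|x_1-x_1'|^{-1/2}]\big)^{4p}\le C\quad\text{when }d-2\ge4p. \tag{5}$$
Thus $\mathbb E\Lambda_j^{2k}\le C$.

Expanding (4) gives boundedly many terms. Each is a product of $q$ sums over $j$ and contains $m$ Taylor coefficients in each of $s$ and $t$, with $q\le m\le k$. Its expected modulus given $(w_h,w_{h'})$ is at most $CM^qL^{2m}d^{-2k}$. For $m<k$ this is at most $C\varepsilon^k/L^2$.

The terms with $m=k$ contain only first derivatives. Put $\bar A_{jh}=\frac dLA_{jh}'(0)$, so that $\|\bar A_{jh}\|_F\le C$. Define
$$\Phi_k(T)=[t^k]\exp\Big(\sum_m\frac{T_mt^m}{2m}\Big),\qquad T_m=\sum_j\operatorname{tr}\big[(\bar A_{jh}\bar A_{jh'})^m\big].$$
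Then
$$\mathbb E\Big[\big|B_{hh'}-k!^2\varepsilon^kM^{-k}\Phi_k(T)\big|\ \Big|\ w_h,w_{h'}\Big]\le C\varepsilon^k/L^2. \tag{6}$$
The polynomial $\Phi_k$ is a combination of monomials $T_{m_1}\cdots T_{m_q}$ with $\sum m_r=k$. Hence $|\Phi_k(T)|\le CM^k$, and (a) follows.

*Step 3: different coordinates are nearly orthogonal.* Fix $j$ and drop it. Let $z_h\in\mathbb R^L$ be the $h$-th standardized input column, $q_h=z_h^2-1$ entrywise, and $V_h=[\mathbf 1,z_h,q_h]/\sqrt L$. Then
$$\frac dL\,\partial_{w_h}K=V_h\Omega V_h^\top+F_h,\qquad \Omega=\frac{\kappa'(\bar r)}{12}\begin{pmatrix}2&0&1\\0&-2&0\\1&0&0\end{pmatrix},$$
where $(F_h)_{ll'}=L^{-1}(\kappa'(R_{ll'})-\kappa'(\bar r))(x_{lh}-x_{l'h})^2$. By (2), $\|F_h\|_F\le C\eta$, where
$$\eta^2=L^{-2}\Big(1+\sum_{l\ne l'}\min\{1,|R_{ll'}-\bar r|\}^2\Big)\le1.$$
Similarly, $K=vI+\kappa(\bar r)\mathbf 1\mathbf 1^\top+W$ with $\|W\|_F\le CL\eta$. Every vector $\mathbf a$ satisfies
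$$\mathbf a=vK^{-1}\mathbf a+\kappa(\bar r)(\mathbf 1^\top\mathbf a)K^{-1}\mathbf 1+K^{-1}W\mathbf a. \tag{7}$$
Taking $\mathbf a=\mathbf 1$ gives $\|K^{-1}\mathbf 1\|\le C\sqrt L\,\eta$.

Let $\gamma_{hh'}=\|V_h^\top K^{-1}V_{h'}\|\le C$. Expand $\operatorname{tr}[(\bar A_h\bar A_{h'})^m]$ into cyclic words in the low-rank matrices and the matrices $F$. A word with $e$ factors $F$ has at least $2m-2e$ adjacent pairs of low-rank factors. Its modulus is therefore at most
$$C\eta^e\gamma_{hh'}^{(2m-2e)_+}\le C(\gamma_{hh'}^2+\eta)^m.$$
Hölder's inequality over $j$, together with $k\ge2$, gives
$$M^{-k}|\Phi_k(T)|\le C\operatorname*{avg}_j\big(\gamma_{j,hh'}^4+\eta_j^k\big). \tag{8}$$

To sum over $h'$, let
$$\Xi=\sup_{\|\mathbf a\|=1}\sum_h\big[(\mathbf a^\top z_h)^4+(\mathbf a^\top q_h)^4\big].$$
We use two facts about a matrix $Z$ with independent, centered, bounded entries (Vershynin, 2018, Theorems 8.7.1 and 5.2.16). First, the expected supremum of $\mathbf a^\top Z\mathbf b$ over two subsets of Euclidean unit balls is at most $C$ times the sum of their Gaussian widths. Second, convex Lipschitz functions of $Z$ are sub-Gaussian about their means. The unit balls of $\ell_2^L$ and $\ell_{4/3}^d$ have widths at most $\sqrt L$ and $(3d)^{1/4}$. Hence
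$$\mathbb E\,\Xi^2\le C(d+L^2)^2. \tag{9}$$

Apply the definition of $\Xi$ to the columns of $K^{-1}V_h$, and use the bound on $K^{-1}\mathbf 1$. This gives
$$\sum_{h'}\gamma_{hh'}^4\le C(d\eta^4+\Xi/L^2).$$
Under the hypotheses of (b), $\mathbb E[\eta^2\mid w_h]\le C/d$ whenever $w_h\le2\sqrt d$. Also, $\Xi$ is independent of $w$. By (6), (8) and (9), $\sum_{h'}\mathbb E[|B_{hh'}|\mid w_h]\le C\varepsilon^k$ for these $w_h$. Finally, $S\le\sum_h\mathbb E[c(w_h)^2\sum_{h'}|B_{hh'}|]$, which proves (b). □

Define the normalized minimax risk
$$\mathcal R_k=\inf_{\hat m}\ \sup_{G\in\mathcal G}\ \rho(G)^{2k}\,\mathbb E_G(\hat m-m_k)^2,$$
where the infimum is over all functions of the super-dataset.

**Theorem 3.** *Fix $k\ge2$. Suppose $L_i\ge\sqrt{d_i}$ for all $i$, and $d_{\min}=\min_id_i$ exceeds a constant.*

*(a) $C^{-1}\min\{1,J_k^{-1}\}\le\mathcal R_k\le C\big(J_k^{-1}+d_{\min}^{-2}\big)$.*

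*(b) If $\min_iL_i^2/d_i\to\infty$, $\max_i\varepsilon_i\to0$, $J_k\to\infty$ and $J_k=o(d_{\min}^2)$, then $J_k\,\mathcal R_k\to1$.*

*The moment estimator attains both upper bounds, after $\hat U$ and $\hat v$ are clipped to the ranges of $\alpha^km_k$ and $v$ over $\mathcal G$.*

A Gamma prior gives the relevance a heavy tail, $\mathbb P(w_h>t)\asymp t^{-a/2}$. For small $a$, the few very short length-scales reveal more than the moments do.

**Theorem 4.** *Let $\lambda_h\sim\mathrm{Gamma}(a,b)$ with $a>2$. Let all datasets have the same size, with $d\to\infty$ and $N,M,L$ depending on $d$. Suppose $L\ge d^\delta$ for a fixed $\delta\in(0,1)$.*

*(a) If $a>4$ and $Nd\,\varepsilon^2\to\infty$, the moment estimator of $(a,b)$ is consistent.*

*(b) If $Nd\,\varepsilon^{(1+\delta)a/4}\to\infty$, the tail estimator of $(a,b)$ is consistent.*

*(c) Suppose $L\ge\sqrt d$ or $a\le4$. Suppose also that*
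$$Nd\,\varepsilon^2\to0\ \text{ if }a>8,\qquad Nd\,\varepsilon^{a/4}\log^3(e/\varepsilon)\to0\ \text{ if }a\le8.$$
*Fix any Gamma prior with shape $a'>a$ and the same $m_1$. Then the total variation distance between the two laws of the super-dataset tends to zero.*

Theorems 3 and 4 are proved in §C and §D.

**Remark.** (1) Take equal sizes, $L\ge\sqrt d$ and $d\to\infty$. The whole law $G\in\mathcal G$ can be estimated uniformly consistently in Wasserstein distance if and only if $\log(1/\varepsilon)=o(\log Nd)$. Indeed, this condition says that $J_k\to\infty$ for every $k$. It is necessary because each moment is Lipschitz in that distance. For sufficiency, fit a slowly growing number of estimated moments, and use that $\mathcal G$ is compact and its members are determined by their moments.

(2) Take $N=M=1$ and $L=\lceil d^\beta\rceil$ with $\beta>0$. A Gamma prior is learnable if $\beta>1-2/\min\{a,8\}$, and is not learnable if $\beta$ is below this value. The case $a>4$, $\beta<1/2$ follows from $\beta=1/2$ by discarding data.

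## 4 Choosing training search spaces

**The best dimension.** For given $M$ and $L$, the worth of a dataset is of order
$$\min\{d,\ (ML^2)^k/d^{2k-1}\}.$$
It grows linearly up to $d=L\sqrt M$ and then decays. The peak is at the same place for every $k\ge2$.

**Smaller spaces can teach more than spaces of the test dimension.** Let the test space have dimension $d$. Let each training space have one function with $L=d^{2/3}$ evaluations. A single training space of dimension $d^{2/3}$ estimates $m_2$ with mean squared error of order $d^{-2/3}$. Reaching this accuracy with training spaces of dimension $d$ takes order $d$ of them.

**Domains, functions and evaluations are not interchangeable.** For equal sizes and $\varepsilon<1$, we have $J_2=NM(M+2)L^4/(8d^3)$. Doubling $N$ doubles the worth, and doubling $M$ multiplies it by up to four. Doubling $L$ multiplies it by sixteen.

**Anisotropy is visible before it can be located.** From one function with $d^{3/4}\ll L\ll d$, the variance $m_2-m_1^2$ is consistently estimable. We can thus establish that an isotropic model is wrong while, by Proposition 1, learning nothing about any given coordinate.

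## 5 Discussions and conclusions

We have quantified what a training search space contributes to a hierarchical GP prior. Pre-training can succeed with polynomially less data than the estimation of length-scales requires. In the sharp regime, all leading-order information about the higher moments lies in the linear components of the training functions. The nonlinear components act as additional noise through $v$.

### Limitations and future work

We assume random continuous inputs, $\sqrt d$ scaling, and known mean, signal variance and noise variance. Designed or adaptive inputs may obey a different law. The lower bounds for $L<\sqrt d$ are incomplete, and Theorem 4 locates the threshold for $a\le8$ only up to an arbitrarily small power. Proposition 1 rules out the two-step consistency argument when $\varepsilon\to0$, but we do not prove that the two-step estimator itself is inconsistent. Our results concern estimation of the prior, and we leave their effect on regret open.

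## References

- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*.
- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika*.
- El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics*.
- Fan, Z., Han, X. & Wang, Z. (2022). HyperBO+: Pre-training a universal prior for Bayesian optimization with hierarchical Gaussian processes. arXiv:2212.10538.
- Fan, Z., Han, X. & Wang, Z. (2023). Transfer learning for Bayesian optimization on heterogeneous search spaces. arXiv:2309.16597.
- Fan, Z., Shen, Y., Wang, H. & Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.
- Gill, R. & Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Hellan, S. P., Lucas, C. & Goddard, N. (2023). Data-driven prior learning for Bayesian optimisation. arXiv:2311.14653.
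- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
- Hvarfner, C., Hellsten, E. & Nardi, L. (2024). Vanilla Bayesian optimization performs great in high dimensions. *ICML*.
- Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Lee, S. & Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.
- Mukherjee, S., Sen, B. & Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.
- Tang, W.-T., Muthyala, M. & Paulson, J. (2026). Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Z. et al. (2021). Pre-trained Gaussian processes for Bayesian optimization. arXiv:2109.08215.

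## A Table of notations

| Notation | Description |
|---|---|
| $N,M,L,d$ | domains, functions per domain, evaluations per function, dimension |
| $w_h=d/\ell_h^2$, $G$, $m_k$ | relevance, its prior, and its $k$-th moment |
| $\varepsilon$ | signal-to-noise ratio for one length-scale |
| $\alpha,v,\rho$ | kernel slope, limiting output variance within a function, and their ratio |
| $J_k$ | worth, Eq. (1) |
| $R^{(h)},W^{(h)},F^{(h)}$ | the same quantities computed with $w_h=0$ |

## B Proof of Lemma 2(c)

Since $\exp(\sum_m Mr^mt^m/2m)=(1-rt)^{-M/2}$, we have
$$M^{-k}\Phi_k(Mr,Mr^2,\dots)=\frac{\theta_k(M)\,r^k}{2^kk!}. \tag{10}$$
By Step 1 and exchangeability,
$$I(\psi)\le d\,\mathbb E[c(w_1)^2B_{11}]+d^2\|c\|_\infty^2\,\mathbb E|B_{12}|.$$
It suffices to identify $B_{11}$ and to show $\mathbb E|B_{12}|=o(\varepsilon^k/d)$. The error in (6) is of this smaller order because $L^2/d\to\infty$. In the sharp regime $L/d\to0$. Since $R$ is an average of bounded independent variables, $\mathbb E\eta^p\le C_pd^{-p/2}$.

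**The inverse covariance.** Let $V_h^0=[0,z_h,q_h]/\sqrt L$ and $\delta_h=\|K^{-1}V_h-V_h^0/v\|\le C$. We claim that $\delta_h\to0$ in probability, and hence in every $L^p$.

The first column has norm at most $C\eta$. For $\mathbf a\in\{z_h,q_h\}$, (7) gives
$$\|\mathbf a-vK^{-1}\mathbf a\|\le C|\mathbf 1^\top\mathbf a|\sqrt L\,\eta+C\|W\mathbf a\|.$$
The first term is $O_P(L/\sqrt d)$. The matrix $W^{(h)}$ is independent of $\mathbf a$, so $\mathbb E\|W^{(h)}\mathbf a\|^2\le CL^2/d$. Also $\|W-W^{(h)}\|_F\le CL/d$. Every term is therefore $o_P(\sqrt L)$, which proves the claim.

**Diagonal.** By the claim and the law of large numbers,
$$V_1^\top K^{-1}V_1\to\operatorname{diag}(0,1,4/5)/v$$
in probability. Multiplying this limit by $\Omega$ gives a matrix with eigenvalues $0,\rho,0$. Thus $\operatorname{tr}\bar A_{j1}^{2m}\to\rho^{2m}$, boundedly and in probability. By (6) and (10),
$$\mathbb E\big|B_{11}-k!\,\theta_k(M)(\rho^2\varepsilon/2)^k\big|=o(\varepsilon^k).$$
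This gives the main term in (c).

**Off-diagonal.** We have
$$\gamma_{1h}\le C\eta+C\|V_1^{0\top}V_h^0\|+\|(K^{-1}V_1-V_1^0/v)^\top V_h^0\|.$$
Sum fourth powers over $h\ne1$. Exchangeability, (9) and Cauchy–Schwarz give
$$(d-1)\,\mathbb E\gamma_{12}^4\le C\big(d\,\mathbb E\eta^4+d/L^2+\mathbb E[\delta_1^4\,\Xi]/L^2\big)=o(1).$$
For $k\ge3$, (8) now finishes the proof.

For $k=2$, $\Phi_2=T_1^2/8+T_2/4$, and the term $\eta^2$ in (8) needs refinement. Let $\zeta=\|V_1^\top K^{-1}F_2K^{-1}V_1\|$, and let $\zeta'$ be the same with indices exchanged. Write $\gamma=\gamma_{12}$. Listing the cyclic words of lengths two and four gives
$$(\operatorname{tr}\bar A_1\bar A_2)^2+\big|\operatorname{tr}[(\bar A_1\bar A_2)^2]\big|\le C\big(\gamma^4+\gamma^2\eta+\gamma\eta^2+\eta^3+\zeta^2+\zeta'^2\big).$$
The first four terms have expectation $o(1/d)$ by Hölder's inequality. Moreover,
$$\zeta\le C\delta_1\eta+C\|F_2-F_2^{(1)}\|_F+C\|V_1^{0\top}F_2^{(1)}V_1^0\|.$$
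The first summand has second moment $o(1/d)$. The second has second moment $O(d^{-2})$, by $|\kappa''(t)|\le Ct^{-2}$ and (5).

In the third summand, $F_2^{(1)}$ has zero diagonal and bounded Frobenius norm. It is independent of $V_1^0$, whose rows are independent and centered. The second moment is therefore $O(L^{-2})$. Hence $\mathbb E\zeta^2=\mathbb E\zeta'^2=o(1/d)$, and $M^{-2}\,\mathbb E|\Phi_2|=o(1/d)$. □

## C Proof of Theorem 3

Define
$$\beta_{jh}=\int f_j(x)z_h\,dx,\qquad \bar u_h=\frac dM\sum_j\beta_{jh}^2,\qquad v_f=\sigma^2+\int f^2-\Big(\int f\Big)^2.$$
Below, $R$ is evaluated at independent uniform points.

**Lemma 5.** *Given $w$, the $\beta_{jh}$ are independent $\mathcal N(0,u_h/d)$ variables, where $u_h=w_h(\alpha+\xi_h)$ and*
$$|\xi_h|\le C\,\mathbb E\big[\min\{1,|R^{(h)}-\bar r|+w_h/d\}\mid w\big]. \tag{11}$$
*Also $v_f\to v$ in $L^2$ as $d\to\infty$. Uniformly over $G\in\mathcal G$, the quantities $d^{-1}\sum_hu_h^k$ and $v_f$ have bias and variance $O(1/d)$ as estimates of $\alpha^km_k$ and $v$.*

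*Proof.* The covariance of $\beta_{jh}$ and $\beta_{jh'}$ is $\mathbb E[z_hz'_{h'}\kappa(R)\mid w]$. For $h\ne h'$, reflecting coordinate $h$ of both points shows that it vanishes.

Put $\Delta=x_h-x'_h$. Since $\mathbb E[z_hz'_h\kappa(R^{(h)})\mid w]=0$,
$$u_h=w_h\,\mathbb E\Big[z_hz_h'\Delta^2\int_0^1\kappa'\big(R^{(h)}+tw_h\Delta^2/d\big)\,dt\ \Big|\ w\Big].$$
As $\mathbb E[z_hz_h'\Delta^2]=-1/6$, (2) gives (11).

Now let $G\in\mathcal G$ and condition on $(w_h,x_h,x_h')$. The argument of $\kappa'$ minus $\bar r$ has mean and second moment $O(1/d)$. By (2), both $\mathbb E[\xi_h\mid w_h]$ and $\mathbb E[\xi_h^2\mid w_h]$ are $O(1/d)$. Expanding $w_h^k(\alpha+\xi_h)^k$ gives the claims about $u_h^k$.

Finally, $v_f-\sigma^2=\frac12\mathbb E[(f(x)-f(x'))^2\mid f]$, so $\mathbb Ev_f=1+\sigma^2-\mathbb E\kappa(R)$. Let $\kappa_{rs}$ denote the kernel values among four independent uniform points. Wick's formula gives
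$$\operatorname{Var}v_f=\operatorname{Cov}(\kappa_{12},\kappa_{34})+\tfrac12\mathbb E(\kappa_{13}-\kappa_{14}-\kappa_{23}+\kappa_{24})^2 .$$
The remaining claims follow from (2) and the law of large numbers. □

**Lemma 6.** *If $n\ge2k$, then*
$$\mathbb E[U_k\mid w]=\frac1d\sum_hu_h^k,\qquad \operatorname{Var}(U_k\mid w)\le\frac C{d^2}\sum_h\big(w_h^{2k}+\varepsilon^{-k}\big).$$
*In the sharp regime, $\operatorname{Var}U_k\le(1+o(1))\,v^{2k}/J_k$ uniformly over $G\in\mathcal G$.*

*Proof.* Let $\mathcal F$ be generated by $w$, the functions and the $\bar y_j$. Given $\mathcal F$, the arrays $(Y_{lh})_h$ are i.i.d. over $l$ with mean $\beta$. Hence $\theta_kU_k$ is the U-statistic for the polynomial $P(\beta)=d^{-1}\sum_h\bar u_h^k$. By Lemma 5, the $\bar u_h$ are independent given $w$, with laws $u_h\chi_M^2/M$, and $u_h\le Cw_h$. This gives the mean, and also $\operatorname{Var}(P(\beta)\mid w)\le Cd^{-2}\sum_hw_h^{2k}$.

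For a fresh observation of function $j$, put $\tilde y=y-\bar y_j$ and $\Gamma_j=\mathbb E[\tilde y^2zz^\top\mid\mathcal F]$. The covariance of each array is dominated by $\Gamma=\bigoplus_j\Gamma_j$. Hoeffding's decomposition gives
$$\operatorname{Var}(\theta_kU_k\mid\mathcal F)\le\sum_{r=1}^{2k}\frac{(n-r)!}{n!}\,\mathcal V_r,\qquad \mathcal V_r=\frac1{r!}\big\langle\nabla^rP(\beta),\Gamma^{\otimes r}\nabla^rP(\beta)\big\rangle .$$
Let $\omega$ be a circular complex Gaussian array with covariance $\Gamma$. By Wick's formula, $\mathcal V_r$ is the mean squared modulus of the degree-$r$ part of $P(\beta+\omega)$.

*General bound.* Cauchy–Schwarz gives $\Gamma_j\preceq\Theta_jI$, where $\Theta_j=(3\mathbb E[\tilde y^4\mid\mathcal F])^{1/2}$. All moments of $\Theta_j$ given $w$ are bounded. Replacing $\Gamma_j$ by $\Theta_jI$ can only increase $\mathcal V_r$, and it makes the contributions of different $h$ orthogonal. Split by degree in $\omega$:
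$$\frac dM\sum_j\Big(\beta_{jh}+\frac{\omega_{jh}}{\sqrt n}\Big)^2=\bar u_h+S_1+S_2 .$$
Given $w$, both $S_1$ and $S_2$ are sums of independent centered terms. Put $\tau_0=\varepsilon^{-1/2}\ge d/(L\sqrt M)$. The Marcinkiewicz–Zygmund inequality gives the conditional $L^p$ bounds
$$\|\bar u_h\|_p\le Cw_h,\qquad \|S_1\|_p\le C\sqrt{w_h\tau_0},\qquad \|S_2\|_p\le C\tau_0 .$$
Expanding the $k$-th power yields
$$n^{-r}\,\mathbb E[\mathcal V_r\mid w]\le Cd^{-2}\sum_hw_h^{2k-r}\varepsilon^{-r/2}. \tag{12}$$
This proves the variance bound.

*Sharp bound.* By (12) and Lemma 5, only $r=2k$ contributes at order $1/(d\varepsilon^k)$. Return to the covariance $\Gamma$. Wick's formula gives $\mathbb E[\omega_{jh}^{2r}\bar\omega_{jh'}^{2s}\mid\mathcal F]=\mathbf 1_{r=s}(2r)!\,\Gamma_{j,hh'}^{2r}$. Since $\sum_r\binom{2r}{r}t^r=(1-4t)^{-1/2}$, we obtain
$$\mathcal V_{2k}=\frac{k!^2\,4^k}{d^2}\Big(\frac dM\Big)^{2k}\sum_{h,h'}\Phi_k(T^{hh'}),\qquad T_m^{hh'}=\sum_j\Gamma_{j,hh'}^{2m}.$$
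The products $z_hz_{h'}$, $h<h'$, are orthonormal. Bessel's inequality therefore gives $\sum_{h\ne h'}\Gamma_{j,hh'}^2\le\Theta_j^2$. By Hölder's inequality as in (8), the off-diagonal terms of the double sum have total expectation $O(M^k)$.

On the diagonal,
$$\Gamma_{j,hh}=v_{f_j}+\Big(\bar y_j-\int f_j\Big)^2+\mathbb E[\tilde y^2(z_h^2-1)\mid\mathcal F].$$
The middle term has mean $O(L^{-1/2})$. The last has second moment $O(1/d)$, by Bessel's inequality and exchangeability. Thus $\Gamma_{j,hh}\to v$ in probability, and in every $L^p$ because $\Gamma_{j,hh}\le\Theta_j$. By (10) and $n\sim L$,
$$\frac{\mathbb E\mathcal V_{2k}}{\theta_k^2\,n^{2k}}\sim\frac{2^kk!\,v^{2k}}{\theta_k\,d\,\varepsilon^k}=\frac{v^{2k}}{J_k}.\qquad\square$$

**Upper bounds.** By Lemmas 5 and 6, $\hat U$ estimates $\alpha^km_k$ with bias $O(1/d_{\min})$ and variance $O(1/J_k)$. Under the hypotheses of (b), its variance is at most $(1+o(1))v^{2k}/J_k$. The $o(1)$ terms are uniform over datasets because they hold along every sequence in the sharp regime.

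In one dataset, the estimate of $v$ has bias $O(1/d)$ and variance at most $C/(ML)+C/d\le C/(d\varepsilon)$. After pooling,
$$\mathbb E(\hat v-v)^2\le C\max_i\varepsilon_i^{k-1}/J_k+C/d_{\min}^2 .$$
Clipping does not increase these errors. It makes $\hat U$ bounded and $\hat\alpha^{-k}$ a Lipschitz function of $\hat v$. Both upper bounds now follow from
$$\hat m_k-m_k=\alpha^{-k}(\hat U-\alpha^km_k)+\hat U(\hat\alpha^{-k}-\alpha^{-k}).$$

**Lower bounds.** Let $g$ be the uniform density on $[w_-,w_+]$, and fix $\iota\in(0,1)$. Choose a smooth $\varphi$ supported in the interior, with $0\le\varphi\le g$ and $\int\varphi\ge1-\iota$. Let $g_t=g+t\varphi^{(k)}$ for $|t|\le t_1$, where $t_1$ is small enough that $g_t\ge(1-\iota)g$.

Along this family, $m_1$ and $\rho$ are constant. The moment $m_k$ is affine in $t$, with slope of modulus $k!\int\varphi$. The van Trees inequality (Gill & Levit, 1995), with a squared cosine prior, bounds the worst-case mean squared error of any estimator below by
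$$\frac{k!^2(1-\iota)^2}{\sup_t\sum_iI_i(t)+\pi^2/t_1^2},$$
where $I_i(t)$ is the Fisher information of dataset $i$.

Apply Lemma 2 with $c_0=0$ and $c=\varphi/g_t\le(1-\iota)^{-1}$. Part (b) gives $I_i(t)\le CJ_k^{(i)}$ when $\varepsilon_i<1$. When $\varepsilon_i=1$, the bound $I_i(t)\le Cd_i$ gives the same conclusion. This proves the lower bound in Theorem 3(a). Lemma 2(c) gives $\liminf J_k\mathcal R_k\ge(1-\iota)^4$, and we let $\iota\to0$. □

## D Proof of Theorem 4

By Lemma 5 and $L\to\infty$, $\hat v$ is consistent, and so are $\hat m_1$ and $\hat\alpha$. Since $m_1=b^2/((a-1)(a-2))$, it suffices in (a) and (b) to treat $\hat a$.

**Part (a).** Here $m_2<\infty$. By (11) and dominated convergence, $\mathbb E|u_h^2-\alpha^2w_h^2|\to0$. Hence the conditional mean of $\hat U$ given all relevances tends to $\alpha^2m_2$ in probability. By Lemma 6, its conditional variance is at most
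$$\frac{C}{Nd\,\varepsilon^2}+C\,\frac{\max_{i,h}w_{ih}^2}{Nd}\cdot\frac{\sum_{i,h}w_{ih}^2}{Nd}.$$
This tends to zero in probability. Thus $\hat m_2$, and with it $\hat a$, is consistent.

**Part (b).** With $\tau_0=\varepsilon^{-1/2}$, the hypotheses give
$$\tau\to\infty,\qquad \tau=o(d),\qquad \tau_0\le\tau^{1/(1+\delta)},\qquad Nd\,\tau^{-a/2}\to\infty.$$
Write $\hat\beta_{jh}=\beta_{jh}+e_j$ and $\hat\beta'_{jh}=\beta_{jh}+e_j'$. Given $w$, these errors have $L^p$ norms $O(L^{-1/2})$. The terms $e_je_j'+\beta_{jh}(e_j+e_j')$ are centered and independent over $j$. The Marcinkiewicz–Zygmund inequality gives, conditionally on $w$,
$$\|\hat u_h-\bar u_h\|_p\le C_p\big(\tau_0+\sqrt{w_h\tau_0}\big). \tag{13}$$
In particular, $\|\hat u_h\|_p\le C_p(w_h+\tau_0)$. For a sufficiently large fixed $p$, Markov's inequality gives
$$\mathbb E\hat p\le\mathbb P(w_h>\tau)+C\tau^{-p}\,\mathbb E[w_h^p\mathbf 1_{w_h\le\tau}]+C(\tau_0/\tau)^p\le C\tau^{-a/2}.$$

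For the reverse bound, write $\bar u_h=u_hQ_h$. The $Q_h$ are i.i.d. $\chi_M^2/M$ variables independent of $w$, and $\mathbb P(Q_h\ge\frac12)\ge\frac1{12}$ by the Paley–Zygmund inequality. Call a coordinate *marked* if $Q_h\ge\frac12$ and $8\tau\le\alpha w_h\le16\tau$. The number of marked coordinates in the super-dataset is binomial, with mean of order $Nd\,\tau^{-a/2}\to\infty$.

Condition on a coordinate being marked. By (11) and $\tau=o(d)$, we have $\xi_h\to0$ in probability, so $\bar u_h\ge2\tau$ with probability tending to one. By (13), $\hat u_h-\bar u_h=o_P(\tau)$. Hence all but an $o_P(1)$ fraction of the marked coordinates have $\hat u_h>\tau$.

Together, the two bounds give $\log\hat p=-\frac a2\log\tau+O_P(1)$. Therefore $\hat a\to a$ in probability.

**Part (c).** The hypothesis forces $\varepsilon\to0$, so $\tau_0\to\infty$. Join the two priors through shapes $r\in[a,a']$, with rates $b_r=\sqrt{m_1(r-1)(r-2)}$. The relevance has density
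$$g_r(w)=\frac{b_r^{\,r}}{2\Gamma(r)}\,w^{-r/2-1}e^{-b_r/\sqrt w}.$$
Its score $\psi=\partial_r\log g_r$ is a combination of $1$, $\log w$ and $w^{-1/2}$ with bounded coefficients. Since mass and mean are constant along the path, $\int\psi g_r=\int w\psi g_r=0$. Define
$$\Psi(w)=\int_0^w(w-t)\psi(t)g_r(t)\,dt=\int_w^\infty(t-w)\psi(t)g_r(t)\,dt,$$
so that $\Psi''=\psi g_r$.

For $w\ge1$, the second expression and $r\ge a>2$ give
$$|\Psi^{(s)}(w)|\le Cw^{2-s}\log(e+w)\,g_r(w),\qquad s=0,1,2.$$
For $w\le1$, the first expression gives $|\Psi|\le Cg_r$. Indeed, $w^{-1/2}g_r(w)$ is increasing near zero, and $g_r$ is bounded below on the rest of $(0,1]$.

Let $\vartheta$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set
$$cg_r=\Psi\,\vartheta(\cdot/\tau_0),\qquad c_0g_r=\big(\Psi\,(1-\vartheta(\cdot/\tau_0))\big)''.$$
These satisfy the hypotheses of Lemma 2 with $k=2$, and
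$$|c(w)|\le C(1+w)^2\log(e+w)\mathbf 1_{w\le2\tau_0},\qquad |c_0(w)|\le C\log(e+w)\mathbf 1_{w\ge\tau_0}.$$

Put $\mathcal E=\varepsilon^2$ if $a>8$, and $\mathcal E=\varepsilon^{a/4}\log^3(e/\varepsilon)$ otherwise. For $w\ge1$ we have $g_r(w)\le Cw^{-a/2-1}$. Integration then gives, uniformly in $r$,
$$\mathbb Ec_0^2+\varepsilon^2\,\mathbb Ec^2\le C\mathcal E .$$

If $a>4$, then $m_2$ is bounded along the path and $2\tau_0\le2d/L\le2\sqrt d$. Lemma 2(b) gives $I(\psi)\le Cd\,\mathcal E$.

If $a\le4$, then $\mathbb E|c|\le C\tau_0^{2-a/2}\log^2(e\tau_0)$, so $\varepsilon\,\mathbb E|c|\le C\mathcal E$. Lemma 2(a) gives $I(\psi)\le Cd\,\mathcal E+C(d\,\mathcal E)^2$. This is again at most $Cd\,\mathcal E$, because $d\,\mathcal E\to0$.

By Cauchy–Schwarz, the total variation distance between the two endpoint laws is at most
$$\frac12\int_a^{a'}\sqrt{N\,I(\psi)}\,dr\le C\sqrt{Nd\,\mathcal E}\to0.\qquad\square$$
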